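# Inductive Pairwise Ranking: Why Pairs Should Be Compared More Than Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how non-actively chosen comparisons should be divided between new pairs and repetitions when items with $d$ features are ranked under the *Feature Low Rank* (FLR) model of Niranjan and Rajkumar (2017). We prove that repetition can save a polynomial factor, even though the model is well specified and all comparisons are independent. Suppose that the rank is large, the win probabilities lie in $[p,1-p]$, the logit gap is $\Delta$, and a fraction $\epsilon$ of the pairs may be misordered. With one comparison per pair, every algorithm needs $d/(\epsilon^{2-o(1)}\Delta^2)$ comparisons. For constant $p$, logarithmically many comparisons per pair reduce the total to $\tilde O(d/(\epsilon\Delta^2))$. The change occurs at order $p^{-1}\log(1/(\epsilon\Delta))$ comparisons per pair. On both sides of this threshold, we determine the optimal number of pairs up to logarithms and an arbitrarily small power of $\epsilon$.

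## 1 Introduction

In non-active ranking, a learner receives $m$ random pairs of $n$ items, each compared $K$ times, and must order the items with few mistakes. In the inductive version, the items carry $d$-dimensional features. The FLR model takes the log-odds that one item beats another to be a bilinear form in their features.

For transitive preferences, Niranjan and Rajkumar (2017) give a guarantee with $m=O(d^2\log n/(\kappa^8\epsilon^2\Delta^4))$, where $\kappa$ is the inverse condition number of the features. They conclude in their Remark 2 that seeing enough different pairs matters more than comparing each pair often. It is tempting to go further and expect $K=1$ to be the best use of any budget. Indeed, the Kullback–Leibler divergence between the data under any two preference matrices depends on $(m,K)$ only through $mK$. We show that this expectation fails by a factor of almost $1/\epsilon$.

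**Our Contributions:** Let $K_0=p^{-1}\log(1/(\epsilon\Delta))$.

1. *Construction:* We build transitive FLR matrices in which distant pairs reveal almost nothing about the order of nearby items until each is compared about $K_0$ times.
2. *Lower bound:* For every $K$, we limit how far the guarantee above can be improved (Theorem 1). The bound needs no computational assumption and holds with $\kappa=1$.
3. *Tightness:* Two estimators built from standard tools match the bound when the rank is large. This gives the trade-off in Table 1.

### 1.1 Related Work and Background

**Ranking Models:**

1. *Permutation models:* Without features, Mao, Weed, and Rigollet (2018) show that the minimax cost of noisy sorting is of order $n/(\epsilon\Delta^2)$, attained with single comparisons. Our second estimator borrows their idea of refining a ranking in stages.
2. *Feature and low-rank models:* Chiang, Hsieh, and Dhillon (2017) and Saha and Rajkumar (2018) treat score-based models with features. Rajkumar and Agarwal (2016) treat low rank without features. Lee et al. (2026) give upper and lower bounds for estimating a low-rank matrix through a nonlinear link, and identify the bias caused by the link as the main obstacle in their analysis. We show that, for ranking, the nonlinearity imposes a cost that no estimator avoids.
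3. *Heterogeneous populations:* The closest work is that of Aiyer and Shao (2026). There each user has separate utilities, and $\Theta(\log(1/\Delta))$ repetitions are needed to identify the ranking by average utility. Their lower bound matches moments, and their upper bound includes the harmonic-number estimator that we use. Lin et al. (2026) find a repetition threshold in another decision problem for Bernoulli mixtures.

In the last two works the mixture is part of the problem. Here there is a single preference matrix, and it is identifiable with $K=1$. The mixture has to be created inside a low-dimensional bilinear form, without disturbing transitivity or the gap.

**Lower Bound Techniques:** We use Assouad's method (Yu 1997) and the duality between moment matching and approximation (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2016). Our features come from the polynomial designs of Nisan and Wigderson (1994). Du et al. (2020) used nearly orthogonal features to hide a signal behind misspecification. Our instances have no misspecification.

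## 2 Feature-aware Hard Instances

### 2.1 Notation and Preliminaries

*General notation:* Throughout, $0<p,\Delta\le 1/10$, $0<\epsilon<1$ and $r\le d\le n$. We put
$$N=\binom n2,\qquad h=\min\{1,K\Delta^2\},\qquad K_0=\frac1p\log\frac1{\epsilon\Delta},\qquad \bar r=\frac r{\log^3n}.$$
The notation $\tilde O$ hides powers of $\log(n/(\epsilon\Delta p))$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

*Preference matrices:* Item $x$ beats item $y$ with probability $P_{xy}=1-P_{yx}$. Let $\psi$ be the logit function and $\mathbf M=\psi(\mathbf P)$. For known features $\mathbf A=[\mathbf a_1,\dots,\mathbf a_n]\in\mathbb R^{d\times n}$, the class $\mathcal P(\mathbf A)$ consists of all $\mathbf P$ such that:

- $\mathbf M=\mathbf A^\top\mathbf L\mathbf A$ with $\operatorname{rank}\mathbf L\le r$;
- the relation $M_{xy}>0$ is transitive;
- $|M_{xy}|\ge\Delta$ and $P_{xy}\ge p$ for all $x\ne y$.

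We write $\operatorname{dist}(\sigma,\mathbf P)$ for the fraction of the $N$ pairs that a ranking $\sigma$ misorders.

*Hellinger distance:* Let $H^2(\nu,\nu')=\frac12\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. It is subadditive over products, does not increase under processing, and satisfies $H^2\le \mathrm{TV}\le\sqrt{2H^2}$. A coin has Fisher information at most $1/4$ about its logit, so changing the logit by $a$ gives $H^2\le a^2/32$. Hence a change of at most $4\Delta$ gives $H^2\le h$ for $K$ tosses.

*Triangular matrices:* Place $[n]$ at the leaves of a binary tree of depth $D=\lceil\log_2n\rceil$. Then $\mathbb 1(x>y)$ counts the nodes having $x$ under their right child and $y$ under their left child. It is therefore an inner product of vectors of squared norm at most $D$. This has two standard consequences (see, e.g., Alon et al. 2013).

- **(T1)** Every $a\times a'$ submatrix of $(\mathbb 1(x>y))$ has trace norm at most $D\sqrt{aa'}$.
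- **(T2)** Some skew-symmetric $\mathbf G$ of rank at most $C_0\log^3n$ has $G_{xy}\in[1,3]$ for all $x>y$, where $C_0$ is universal. Indeed, the Johnson–Lindenstrauss lemma gives a matrix $\mathbf T$ of rank $O(D^2\log n)$ within $1/4$ of $(\mathbb 1(x>y))$ in each entry. Take $\mathbf G=2(\mathbf T-\mathbf T^\top)$.

### 2.2 Masked Feature Low Rank Matrices

We divide the items into about $1/\epsilon$ blocks whose order is known. Hidden signs determine the order inside each block. The blocks share features, so these signs also affect comparisons between blocks, which make up almost all of the data. We conceal this effect with a random perturbation. Put $\Lambda=\psi(1-p)-1$.

**Definition.** A *mask* with $k$ blocks, dimension $q$, order $\ell$ and leak $\delta$ consists of a subspace $U\subseteq\mathbb R^k$ and distributions $\nu_{b',\theta}$ on $U$, for $b'\in[k]$ and $\theta=\pm1$. The space $U$ contains the constants and has dimension at most $q$, and the following hold.

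- **(M1)** If $w\sim\nu_{b',\theta}$, then $w(b')=\theta\Delta$ and $\|w\|_\infty\le1$.
- **(M2)** Fix $b'$ and a list of at most $\ell$ blocks other than $b'$, with repeats allowed. Draw one $w\sim\nu_{b',\theta}$. For each entry $b$ of the list, toss $K$ coins with logit $\Lambda\operatorname{sgn}(b-b')+w(b)$. The laws of all these tosses under $\theta=1$ and $\theta=-1$ have $H^2\le\delta$.

A mask with $q=k$ and no leak is trivial. The core of this paper is that $q$ can be an arbitrarily small power of $k$.

**Proposition 1.** *For integers $\ell,t\ge2$ there is $C=C(\ell,t)\ge3$ such that the following holds for every prime $s\ge C$ and every $k\le s^t$. Masks with $k$ blocks, dimension $s^{4\ell}$ and order $\ell$ exist with each of these leaks:*

1. *$C\Delta^2$, for every $K$;*
2. *$(20\ell Kp/J)^J$, for every integer $J\ge40\ell Kp$ with $C^J\Delta\le s$.*

Given a mask, take positive integers $g,u$ with $g$ even and $n_0:=kgu\le n$. Give each item a *type* $(b,j,i)\in[k]\times[g]\times[u]$, using each type between $n/(2n_0)$ and $2n/n_0$ times. For each type $\tau=(b',j,i)$, draw an independent uniform sign $\theta_\tau$. Then, independently for each $j'>j$, draw $w_{\tau,j'}\sim\nu_{b',\theta_\tau}$.

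For items $x,y$ of types $(b,j,i)$ and $(b',j',i')$, set
$$
M_{xy}=\Lambda\operatorname{sgn}(b-b')+
\begin{cases}
w_{(b',j,i),\,j'}(b) & j<j',\\
-\,w_{(b,j',i'),\,j}(b') & j>j',\\
\Delta\big(2\theta_{(b',j,i)}-2\theta_{(b,j,i')}+G_{xy}\big) & j=j'.
\end{cases}\tag{1}
$$

**Proposition 2.** *Suppose that $qgu\le d/2$ and $3kg+C_0g\log^3n\le r/2$. Then there is a fixed $\mathbf A\in\mathbb R^{d\times n}$ with orthonormal rows such that every matrix (1) has $\psi^{-1}(\mathbf M)\in\mathcal P(\mathbf A)$.*

Both propositions are proved in the appendix. Table 1 summarizes the bounds to which they lead.

**Table 1:** Pairs against comparisons per pair. The last two rows are matching upper and lower bounds in the sense of Corollary 1.

| | *per* ($K$) | *pairs* ($m$) |
|---|---|---|
| Niranjan and Rajkumar (2017), sufficient | see Remark 2 | $d^2\log n/(\kappa^8\epsilon^2\Delta^4)$ |
| **This work** | $K\le cK_0$ | $d/(\epsilon^2h)$ |
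| **This work** | $K\ge3K_0$ | $\min\{d/(\epsilon^2h),\ d/(\epsilon\Delta^2)\}$ |

## 3 Problem Setup and Solution Approach

A *sample* is a uniformly random ordered pair of distinct items, together with $K$ independent comparisons of that pair. The learner knows $\mathbf A$ and all parameters, and receives $m$ independent samples. Let $m^*(K)$ be the least $m$ such that, for every $\mathbf A\in\mathbb R^{d\times n}$, some possibly randomized estimator satisfies
$$\Pr\big(\operatorname{dist}(\hat\sigma,\mathbf P)\le\epsilon\big)\ge2/3\qquad\text{for all }\mathbf P\in\mathcal P(\mathbf A).$$
Our lower bound also holds, with the same proof, when the pairs are drawn without replacement as in Niranjan and Rajkumar (2017).

### 3.1 Algorithms

The following estimators serve only to show that the lower bound is tight. We make no claim about their running time.

**Algorithm 1 (Bucket tournament).**

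1. Cut the ranking of each matrix in $\mathcal P(\mathbf A)$ into consecutive buckets of $\lceil n/\lceil4/\epsilon\rceil\rceil$ items, the last possibly smaller. Let $\mathcal B$ be the set of resulting bucket orders.
2. Two bucket orders *conflict* on a pair if they order it strictly and oppositely. They are *far* if they conflict on at least $\epsilon N/2$ pairs.
3. Replace each sample by its majority vote, dropping one comparison if $K$ is even. One bucket order *beats* another if it agrees with more than half of the votes on their conflicts.
4. Return a ranking that refines a member of $\mathcal B$ which beats all members far from it.

For rankings $\sigma,\sigma'$, let $\mathbf R(\sigma,\sigma')$ be the indicator matrix of the pairs $(x,y)$ with $x$ above $y$ in $\sigma$ and below $y$ in $\sigma'$. Let $\boldsymbol\Pi$ be the orthogonal projection onto the row space of $\mathbf A$, and let $\phi(a)=\sum_{i=1}^a1/i$.

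**Algorithm 2 (Debiased refinement).** Discard comparisons so that $K=\lceil3K_0\rceil$. Split the samples into $t_0=\lceil\log(2/\epsilon)\rceil$ batches of size $m'$, and put $D'=\log(3n^2t_0)$. Start from any ranking $\sigma$, and do the following for each batch.

1. Halve $\sigma$ recursively, splitting each interval $S$ into an upper half $S^+$ and a lower half $S^-$. Put $v_S=2N\phi(K)^2\sum_{x\in S}\Pi_{xx}$.
2. For each $S$ and each sample $(x,y)$ in which $x$ wins $X$ times, form the rank-one matrix
$$\mathbf Z=2N\big(\phi(X)-\phi(K-X)\big)\,\boldsymbol\Pi_{S^+,x}\boldsymbol\Pi_{y,S^-}.$$
Replace it by zero if $\|\mathbf Z\|>\sqrt{v_Sm'/D'}$. The average over the batch is the $S^+\times S^-$ block of $\widehat{\mathbf M}$.
3. Replace $\sigma$ by a ranking $\sigma'$ that minimizes $\langle\widehat{\mathbf M},\mathbf R(\sigma,\sigma')\rangle$.

## 4 Analysis

We first state the lower bound, which is our main result, and then the bounds that match it.

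**Theorem 1 (Lower bound for every number of repetitions).** *For each $\eta\in(0,1/3]$ there is $c=c(\eta)>0$ such that the following holds. Let $\epsilon\le c$, $n\ge d/\epsilon$ and $\bar r\ge2/\epsilon$. Then, for every $K$,*
$$m^*(K)\ \ge\ c\,\epsilon^\eta d\,\min\Big\{\bar r^{\,1-\eta},\ \frac1{\epsilon^2h},\ \frac1{\epsilon\Delta^2}\Big\}.\tag{2}$$
*If $K\le cK_0$, the last term can be removed:*
$$m^*(K)\ \ge\ c\,\epsilon^\eta d\,\min\Big\{\bar r^{\,1-\eta},\ \frac1{\epsilon^2h}\Big\}.\tag{3}$$
*Both bounds hold already for features with $\kappa=1$.*

**Theorem 2 (Matching upper bounds).** *For every rank and every $K$, we have $m^*(K)=O(d\log n/(\epsilon^2h))$. If $K\ge3K_0$, then also $m^*(K)=\tilde O(d/(\epsilon\Delta^2))$.*

If $\bar r\ge(\epsilon\Delta)^{-3}$, then $\bar r^{\,1-\eta}\ge1/(\epsilon^2h)$, so the rank term drops out. Since $K/h\ge\Delta^{-2}$, we obtain the following.

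**Corollary 1.** *Assume the conditions of Theorem 1 and $\bar r\ge(\epsilon\Delta)^{-3}$. Up to a factor $\tilde O(\epsilon^{-\eta})$, the last two rows of Table 1 give $m^*(K)$. Up to the same factor, the optimal total number of comparisons is*
$$\min_K\,K\,m^*(K)\ \approx\ \frac d{\epsilon\Delta^2}\,\min\Big\{\frac1\epsilon,\frac1p\Big\}.$$
*Every $K\le cK_0$ requires a total of at least $c\,d/(\epsilon^{2-\eta}\Delta^2)$.*

**Remark 1.** Take $p=\Delta=1/10$, $r=d$, $n=d^2$ and $\epsilon=d^{-1/2}$. By (3), ranking from single comparisons needs $d^{2-o(1)}$ of them, essentially the number of entries of $\mathbf L$. With $O(\log d)$ comparisons per pair, a total of $\tilde O(d^{3/2})$ suffices.

**Remark 2.** The theorem of Niranjan and Rajkumar allows $K=1$ for large $n$, although the proof of their Lemma 1 uses $K\ge11\log n/P_{\min}^2$, where $P_{\min}$ is the smallest win probability. Our results show that the rate $1/\epsilon$ does require a condition of this kind, and that its correct order is $K_0$. In the setting of Corollary 1, raising $K$ from $3K_0$ to $1/\epsilon$ then saves essentially no further pairs.

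**Remark 3.** The threshold is caused by the link. Under the linear link $\psi(P)=2P-1$, one $\pm1$ outcome is unbiased for $M_{xy}$. Using it in place of $\phi(X)-\phi(K-X)$, the analysis of Algorithm 2 applies with $K=1$.

**Proof of Theorem 1.** We take $\epsilon$ small in terms of $\eta$. Put
$$\ell=\lceil1/\eta\rceil,\qquad t=\lceil4\ell/\eta\rceil,\qquad k=\lfloor1/(110\epsilon)\rfloor.$$
Choose a prime $s\in[\epsilon^{-1/t},2\epsilon^{-1/t}]$. Then $s\ge C(\ell,t)$ and $k\le s^t$. Proposition 1 supplies masks of dimension $q=s^{4\ell}\le2^{4\ell}\epsilon^{-\eta}\le k$.

Let $g$ be the largest even integer not exceeding $\epsilon\bar r$, so that $g\ge\epsilon\bar r/2$. Let $u=\lfloor d/(2qg)\rfloor$. Since $qg\le kg\le d/110$, we have $u\ge1$ and
$$kd/(4q)\le n_0\le kd\le n.$$
Moreover, $3kg+C_0g\log^3n\le3r/110+C_0\epsilon r\le r/2$. Thus Proposition 2 applies.

Since $1/(110k)\ge\epsilon$, Lemma 1 below shows that a mask with leak $\delta$ gives
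$$m^*(K)\ \ge\ c_0\frac{kd}{4q}\min\Big\{g^{\ell/(\ell+1)},\frac kh,\frac1\delta\Big\}\ \ge\ c'\epsilon^\eta d\,\min\Big\{\bar r^{\,1-\eta},\frac1{\epsilon^2h},\frac1{\epsilon\delta}\Big\},\tag{4}$$
where $c'=c'(\eta)>0$. Here we used $kg^{\ell/(\ell+1)}\ge(kg)^{1-\eta}$. The first mask of Proposition 1 now gives (2).

For (3), note that $s/\Delta\ge(\epsilon\Delta)^{-1/t}=e^{pK_0/t}$. Hence $J=\lfloor pK_0/(t\log C)\rfloor$ satisfies $C^J\Delta\le s$. Since $pK_0\ge\log(1/\epsilon)$ is large, $J\ge c_1pK_0$ for some $c_1=c_1(\eta)\in(0,1)$. If $K\le cK_0$ with $c$ small enough, then
$$20\ell Kp/J\le20\ell c/c_1\le e^{-2/c_1}<1/2.$$
The second mask of Proposition 1 therefore has leak $\delta\le e^{-2pK_0}=\epsilon^2\Delta^2\le\epsilon h$. Substituting in (4) gives (3). ∎

**Lemma 1 (Masks make ranking hard).** *Let $c_0=1/12800$, and draw $\mathbf M$ from (1). If*
$$m\le c_0n_0\min\{g^{\ell/(\ell+1)},\,k/h,\,1/\delta\},$$
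*then every estimator has $\operatorname{dist}(\hat\sigma,\mathbf P)>1/(110k)$ with probability greater than $1/3$.*

Lemma 1 and Theorem 2 are proved in the appendix.

## 5 Discussion and Future Directions

At large rank, the factor $d^2$ in the original guarantee can be reduced to $d$. Its factor $\epsilon^{-2}$ is essentially optimal until each pair is compared about $K_0$ times, and can then be reduced to $\epsilon^{-1}$.

Our bounds leave a factor $\epsilon^{-\eta}$, and they locate the threshold only up to a constant depending on $\eta$. We do not know whether the rank term in Theorem 1 is tight. The hard instances use the logit link and the weak notion of transitivity assumed by Niranjan and Rajkumar. It would be interesting to know whether the threshold persists for the probit link, or under strong stochastic transitivity.

## References

- Aiyer, S., and Shao, H. 2026. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
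- Alon, N.; Lee, T.; Shraibman, A.; and Vempala, S. 2013. The approximate rank of a matrix and its algorithmic applications. In *STOC*.
- Chiang, K.-Y.; Hsieh, C.-J.; and Dhillon, I. S. 2017. Rank aggregation and prediction with item features. In *AISTATS*.
- Du, S. S.; Kakade, S. M.; Wang, R.; and Yang, L. F. 2020. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*.
- Lee, J.; Jang, K.; Jun, K.-S.; Vojnović, M.; and Yun, S.-Y. 2026. GL-LowPopArt: A nearly instance-wise minimax-optimal estimator for generalized low-rank trace regression. In *AISTATS*. arXiv:2506.03074.
- Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Lin, Z., et al. 2026. How deep should we retest? A precision phase transition in learning from repeated feedback. arXiv:2612.27957.
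- Mao, C.; Weed, J.; and Rigollet, P. 2018. Minimax rates and efficient algorithms for noisy sorting. In *ALT*.
- Minsker, S. 2018. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics* 46.
- Niranjan, U. N., and Rajkumar, A. 2017. Inductive pairwise ranking: Going beyond the $n\log(n)$ barrier. In *AAAI*. arXiv:1702.02661.
- Nisan, N., and Wigderson, A. 1994. Hardness vs randomness. *Journal of Computer and System Sciences* 49.
- Rajkumar, A., and Agarwal, S. 2016. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? In *COLT*.
- Saha, A., and Rajkumar, A. 2018. Ranking with features: Algorithm and a graph theoretic analysis. arXiv:1808.03857.
- Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Wu, Y., and Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
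- Yu, B. 1997. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*.

## A Proof of Proposition 1

All constants in this proof depend only on $\ell$ and $t$.

**The space.** Identify $\mathbb F_s$ with $\{0,\dots,s-1\}$, where $s>t$. Assign to the blocks distinct polynomials $f_b$ over $\mathbb F_s$ of degree less than $t$, in increasing lexicographic order of $(f_b(1),\dots,f_b(t))$.

Let $U$ be spanned by all products of $2\ell$ of the $s^2$ indicator functions $b\mapsto\mathbb 1(f_b(a)=a')$, with repeats allowed. Then $\dim U\le s^{4\ell}$. The indicators with $a=0$ sum to one, so $U$ contains every polynomial of degree at most $2\ell$ in the indicators.

**The perturbation.** Fix $b'$, and define
$$\alpha(b)=\#\{a:f_b(a)=f_{b'}(a)\},\qquad \lambda(b)=\sum_{a=1}^t2^{t-a}\operatorname{sgn}\big(f_b(a)-f_{b'}(a)\big),$$
and $\chi(b)=t(\lambda(b)+2^t)+\alpha(b)$. All three are linear in the indicators. At $b'$ we have $\alpha=s$ and $\lambda=0$. For $b\ne b'$,
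$$0\le\alpha<t,\qquad0<|\lambda|<2^t,\qquad\operatorname{sgn}\lambda=\operatorname{sgn}(b-b').$$

In these ranges the positive integer $\chi$ determines $(\lambda,\alpha)$. Let $\mathcal X$ be the set of all such labels $\chi$, which depends only on $t$. For $\chi\in\mathcal X$, put
$$\mathbf v_\chi=|\lambda|\,(1,\chi,\dots,\chi^{2\ell-1}).$$
These vectors have positive integer entries. By the Vandermonde determinant, any $2\ell$ or fewer of them are linearly independent.

Choose a constant $\omega>0$ so that $\omega\le\langle\mathbf v_\chi,\boldsymbol\xi\rangle\le1/2$ for all $\chi\in\mathcal X$ and all $\boldsymbol\xi\in\Omega:=[\omega,2\omega]^{2\ell}$. For $\boldsymbol\xi\in\Omega$, set
$$w(b)=\theta\Delta\,\frac{\alpha(b)}s+\lambda(b)\sum_{i=1}^{2\ell}\xi_i\,\chi(b)^{i-1}.$$
Then $w\in U$, and (M1) holds. At a block $b\ne b'$ with label $\chi$, the logit in (M2) is
$$\operatorname{sgn}(b-b')\,\big(\Lambda+\langle\mathbf v_\chi,\boldsymbol\xi\rangle+\theta\gamma_\chi\big),\qquad\gamma_\chi=\operatorname{sgn}(\lambda)\,\Delta\alpha/s.\tag{5}$$
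Here $|\gamma_\chi|\le\gamma:=t\Delta/s$, and $\gamma\le\omega/2$ once $s\ge C$. It remains to choose the law of $\boldsymbol\xi$ given $\theta$.

**Part 1.** For both signs, give $\boldsymbol\xi$ the density $\varphi^2$, where $\varphi\ge0$ is a fixed smooth function supported in $\Omega$. Consider a list of at most $\ell$ blocks. By linear independence, some vector $\mathbf e$ with $\|\mathbf e\|=O(\gamma)$ satisfies $\langle\mathbf v_\chi,\mathbf e\rangle=\gamma_\chi$ for all labels in the list. By (5), the tosses depend on $(\boldsymbol\xi,\theta)$ only through $\boldsymbol\xi+\theta\mathbf e$. Therefore
$$H^2\le\tfrac12\|2\mathbf e\|^2\int\|\nabla\varphi\|^2\le C\Delta^2.$$

**Part 2.** Put $\rho=e^{-\Lambda}=ep/(1-p)<1/3$, and
$$\zeta_\chi=\exp\big(-\langle\mathbf v_\chi,\boldsymbol\xi\rangle-\theta\gamma_\chi\big),\qquad y_\chi=\frac{\zeta_\chi}{1+\rho\zeta_\chi}\in(0,1).$$
Call a toss an *upset* if the lower block wins. By (5), an upset has probability $\rho y_\chi$. Call a monomial in $(y_\chi)_{\chi\in\mathcal X}$ *admissible* if it has degree at most $J$ and involves at most $\ell$ variables.

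*Claim.* If $C^J\Delta\le s$, there are laws of $\boldsymbol\xi$ on $\Omega$, one for each sign $\theta$, under which every admissible monomial has the same mean.

Suppose not. For each sign, take the convex hull of the vectors of admissible monomials as $\boldsymbol\xi$ ranges over $\Omega$. These two compact convex sets are disjoint, so a hyperplane separates them strictly. Since $1$ is admissible, some linear combination $F$ of admissible monomials is positive on $\Omega$ when $\theta=1$ and negative on $\Omega$ when $\theta=-1$.

Write $\|\cdot\|_1$ for the sum of the absolute coefficients of a power series. This norm is submultiplicative. Expand $F=\sum_{\mathbf a}c_{\mathbf a}\zeta^{\mathbf a}$, and let $W=\sum_{\mathbf a}|c_{\mathbf a}|$. Then $0<W<\infty$, and each exponent $\mathbf a$ that occurs has at most $\ell$ nonzero entries.

We first show that $F$ is small at $\theta=0$. For real $\theta\in[-1,1]$ we have $\zeta_\chi\le e^{-\omega/2}$. Writing $|\mathbf a|$ for the total degree,
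$$|\partial_\theta\zeta^{\mathbf a}|\le\gamma|\mathbf a|e^{-\omega|\mathbf a|/2}\le\gamma/\omega.$$
For each $\boldsymbol\xi$, the function $F$ vanishes at some $\theta\in(-1,1)$. Its restriction $F_0$ to $\theta=0$ thus satisfies
$$\sup_\Omega|F_0|\le W\gamma/\omega.\tag{6}$$

We next show that $F_0$ cannot be this small. Put $z_i=e^{-\xi_i}$. At $\theta=0$, the monomial $\zeta^{\mathbf a}$ becomes $\mathbf z^{\sum_\chi a_\chi\mathbf v_\chi}$. The difference of two exponents $\mathbf a$ has at most $2\ell$ nonzero entries, so by linear independence no two monomials merge. Hence $\|F_0\|_1=W$ as a series in $\mathbf z$.

Let $Q=\prod_{\chi\in\mathcal X}(1+\rho\mathbf z^{\mathbf v_\chi})^J$. Then $QF_0$ is a polynomial of degree at most $J'=O(J)$. Both $\sup_\Omega Q$ and $\|1/Q\|_1$ are at most $2^{J|\mathcal X|}$.

Each $z_i$ ranges over a subinterval of $[0,1]$ of constant length $\omega'$. The Lagrange basis for $J'+1$ equally spaced nodes in this interval has total coefficient norm at most
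$$\sum_{i=0}^{J'}\frac{(2J'/\omega')^{J'}}{i!\,(J'-i)!}\le(4e/\omega')^{J'}.$$
Interpolating in each of the $2\ell$ variables and using (6), we obtain a constant $C_1\ge1$ with
$$W\le\|1/Q\|_1\,\|QF_0\|_1\le2^{J|\mathcal X|}(4e/\omega')^{2\ell J'}\sup_\Omega|QF_0|\le C_1^J\gamma W.$$
If $C\ge2tC_1$ and $C^J\Delta\le s$, then $C_1^J\gamma<1$. This contradiction proves the claim.

Finally, use the laws from the claim. Given $(\boldsymbol\xi,\theta)$, the upset indicators in (M2) have a product law with at most $\ell K$ factors. Each factor is $(1,0)+\rho y_\chi(-1,1)$, and at most $\ell$ labels occur. Expand the product by degree in the $y_\chi$. The terms of degree at most $J$ have the same mean under both signs. The terms of degree $a$ have total $\ell_1$-norm at most $\binom{\ell K}a(2\rho)^a$. Since $2e\rho\le20p$ and $20\ell Kp/J\le1/2$,
$$H^2\le\mathrm{TV}\le\sum_{a>J}\Big(\frac{2e\ell K\rho}a\Big)^a\le\Big(\frac{20\ell Kp}J\Big)^J.\qquad∎$$

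## B Proof of Proposition 2

**Gap and transitivity.** The second term of (1) has absolute value at most $1$, by (M1) and because $7\Delta\le1$. Between different blocks, $M_{xy}$ therefore has the sign of $b-b'$, and
$$\Delta\le\log9-2\le\Lambda-1\le|M_{xy}|\le\Lambda+1=\psi(1-p).$$

Now let $b=b'$, so that $|M_{xy}|\le1$. If $j<j'$, then $M_{xy}=\theta_{(b,j,i)}\Delta$. If $j=j'$ and the two items have different signs, the positive item wins with logit at least $4\Delta-3\Delta$. If $j=j'$ and the signs agree, then $M_{xy}=\Delta G_{xy}$.

Thus the gap is at least $\Delta$, and each block is totally ordered. From best to worst, the positive items come first in increasing order of $j$. The negative items follow in decreasing order of $j$. Remaining ties go to the larger item index.

**Features and rank.** Let $B_{xy}$ equal $w_{(b',j,i),j'}(b)$ if $j<j'$, equal $2\Delta\theta_{(b',j,i)}$ if $j=j'$, and vanish otherwise. Let $G'_{xy}=\mathbb 1(j=j')G_{xy}$ and $S_{xy}=\operatorname{sgn}(b-b')$. Then
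$$\mathbf M=\mathbf B-\mathbf B^\top+\Lambda\mathbf S+\Delta\mathbf G'.$$

The columns of $\mathbf B$ lie in the space of functions of the type that belong to $U$ for each fixed $(j,i)$. This space has dimension at most $qgu$. The rows of $\mathbf B$, and the rows and columns of $\mathbf S$, lie in the $kg$-dimensional space of functions of $(b,j)$. The fixed skew-symmetric matrix $\mathbf G'$ has rank at most $C_0g\log^3n$.

It follows that $\operatorname{rank}\mathbf M\le3kg+C_0g\log^3n\le r$. All rows and columns of $\mathbf M$ lie in a fixed space of dimension at most $qgu+kg+C_0g\log^3n\le d$. Extend this space to dimension $d$, let the rows of $\mathbf A$ be an orthonormal basis, and put $\mathbf L=\mathbf A\mathbf M\mathbf A^\top$. ∎

## C Proof of Lemma 1

**One sign is hard to guess.** Fix a type $\tau=(b',j,i)$. Condition on the sampled pairs, and on all signs and vectors $w$ belonging to other types.

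For $j'\ge j$, let the *cell* $E_{j'}$ consist of the pairs with types $(b,j,i)$ and $(b',j',i')$, over all $b$ and $i'$. By (1), only samples in these cells depend on $\theta_\tau$. Given $\theta_\tau$, different cells are independent.

A sample hits a given pair of types with probability at most $(2n/n_0)^2/N\le16/n_0^2$. Each cell has at most $ku$ pairs of types, so its expected number of samples is at most
$$\mu=\frac{16m}{n_0g}.$$
By a union bound, it receives more than $\ell$ samples with probability at most $\mu^{\ell+1}$. Both statements hold with or without replacement.

We now add the contributions to $H^2$ between $\theta_\tau=1$ and $\theta_\tau=-1$.

- A sample in $E_j$ has its logit changed by at most $4\Delta$, and contributes at most $h$.
- For $j'>j$, a sample in $E_{j'}$ with $b=b'$ has logit exactly $\theta_\tau\Delta$. It is independent of the other samples given $\theta_\tau$, and contributes at most $h$. The expected number of these is at most $\mu/k$ per cell.
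- The remaining samples in $E_{j'}$ form the experiment in (M2). They contribute nothing if there are none, at most $\delta$ if there are at most $\ell$, and at most $1$ otherwise.

Averaging over the conditioning gives
$$\mathbb E H^2\le\mu h+g\mu h/k+g\mu\delta+g\mu^{\ell+1}.$$
By the assumption on $m$, each term is at most $16c_0$. Hence $\mathbb EH^2\le1/200$ and $\mathbb E\,\mathrm{TV}\le1/10$. Every guess of $\theta_\tau$ is therefore wrong with probability at least $0.45$.

**A good ranking guesses most signs.** Let $\tau=(b',j,i)$ have $j\le g/2$. Consider the pairs formed by an item of type $\tau$ and an item of block $b'$ with $j'>g/2$. There are at least $(gu/2)(n/(2n_0))^2$ such pairs, and $\theta_\tau$ gives the orientation of all of them. These sets of pairs are disjoint for different $\tau$.

Guess $\theta_\tau$ by the majority orientation under $\hat\sigma$. A wrong guess means that at least half of these pairs are misordered. If a fraction $Y$ of the $n_0/2$ guesses is wrong, then
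$$\operatorname{dist}(\hat\sigma,\mathbf P)\ge\frac{Yn_0}2\cdot\frac{gu\,n^2}{16n_0^2}\cdot\frac2{n^2}=\frac Y{16k}.$$
Since $\mathbb EY\ge0.45$ and $Y\le1$, we have $\Pr(Y>0.15)\ge0.30/0.85>1/3$. Finally, $0.15/16>1/110$. ∎

## D Proof of Theorem 2

**Algorithm 1.** The prefix of a true ranking that ends at $y$ is the halfspace $\{x:\mathbf a_x^\top\mathbf L\mathbf a_y\ge0\}$. By Sauer's lemma there are at most $(n+1)^d$ such sets. Hence $\log|\mathcal B|=O(d\log n/\epsilon)$.

For odd $K$, the probability of a majority of wins has derivative
$$K\binom{K-1}{(K-1)/2}\big(P(1-P)\big)^{(K-1)/2}$$
in the win probability $P$. This is $\Omega(\sqrt K)$ for $|P-1/2|\le1/(4\sqrt K)$. So a vote, coded as $+1$ if correct and $-1$ otherwise, has mean $\Omega(\sqrt h)$.

Suppose that a bucket order conflicts with the true one on a fraction $a\ge\epsilon/2$ of the pairs. Each sample adds to the true order's lead a variable in $[-1,1]$ with mean $\Omega(a\sqrt h)$ and variance at most $a$. By Bernstein's inequality, the true order fails to beat it with probability $\exp(-\Omega(mh\epsilon))$.

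With $m=O(d\log n/(\epsilon^2h))$ and probability at least $2/3$, the true bucket order therefore beats all orders far from it. On this event an eligible bucket order exists, and no eligible one is far from the truth. A misordered pair is either a conflict or a tie in one of the two bucket orders. Each bucket order ties at most $\epsilon N/4$ pairs, so the error is at most $\epsilon$.

**Algorithm 2.** Let $|\mathbf R|$ denote the number of ones in a zero-one matrix.

*Bias.* Let $X\sim\mathrm{Bin}(K,P)$. The identity $\phi(X)=\int_0^1(1-z^X)/(1-z)\,dz$ gives, as in Aiyer and Shao (2026),
$$\mathbb E\big[\phi(X)-\phi(K-X)\big]=\sum_{i=1}^K\frac{P^i-(1-P)^i}i.$$
The infinite series equals $\psi(P)$. For $P\in[p,1-p]$, its tail is at most $e^{-Kp}/(Kp)\le(\epsilon\Delta)^3$ in absolute value.

Let $\overline{\mathbf M}$ be the matrix of these expectations, and put $\mathbf M'=\boldsymbol\Pi\overline{\mathbf M}\boldsymbol\Pi$. Since $\mathbf M=\boldsymbol\Pi\mathbf M\boldsymbol\Pi$,
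$$\|\mathbf M'-\mathbf M\|_F\le\sqrt{2N}(\epsilon\Delta)^3\le\frac\Delta{16}\sqrt{\epsilon N}.\tag{7}$$

*Fluctuation.* Condition on the earlier batches and fix an interval $S$. A subscript $S$ on a matrix denotes its $S^+\times S^-$ block. Before truncation, $\mathbb E\mathbf Z=\mathbf M'_S$. Since $\boldsymbol\Pi^2=\boldsymbol\Pi$ and $|\phi(X)-\phi(K-X)|\le\phi(K)$, both $\|\mathbb E\mathbf Z\mathbf Z^\top\|$ and $\|\mathbb E\mathbf Z^\top\mathbf Z\|$ are at most $v_S$.

A rank-one matrix satisfies $|\mathbf e^\top\mathbf Z\mathbf e'|\,\|\mathbf Z\|=\|\mathbf Z^\top\mathbf e\|\,\|\mathbf Z\mathbf e'\|$. By Cauchy–Schwarz, truncation at level $T$ therefore changes the mean by at most $v_S/T$ in operator norm. This use of truncation follows Minsker (2018).

By the matrix Bernstein inequality (Tropp 2012), the truncated average is within $O(\sqrt{v_SD'/m'}+TD'/m')$ of its mean, except with probability $ne^{-D'}$. Take $T=\sqrt{v_Sm'/D'}$. With probability at least $2/3$, in every batch and for every $S$,
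$$\|\widehat{\mathbf M}_S-\mathbf M'_S\|=O\big(\sqrt{v_SD'/m'}\big).\tag{8}$$

*All rankings at once.* Let $\mathbf R=\mathbf R(\sigma,\sigma')$ for any $\sigma'$. The blocks $\mathbf R_S$ partition its support. Each is a permuted submatrix of a triangular matrix, so its rows have nested supports.

Group the nonzero rows of $\mathbf R_S$ by the dyadic interval $[2^i,2^{i+1})$ containing their number of ones. A group with $a$ ones lies in a rectangle of area at most $2a$, and so has trace norm at most $D\sqrt{2a}$ by (T1). There are at most $D$ groups, which gives $\|\mathbf R_S\|_*\le\sqrt{2D^3|\mathbf R_S|}$.

Also, $\sum_Sv_S\le2N\phi(K)^2dD$, because $\operatorname{tr}\boldsymbol\Pi\le d$. Take $m'$ to be a large constant times $d\,\phi(K)^2D^4D'/(\epsilon\Delta^2)$. Then (7), (8) and Cauchy–Schwarz give, for all $\sigma'$,
$$|\langle\widehat{\mathbf M}-\mathbf M,\mathbf R\rangle|\le\frac\Delta8\sqrt{\epsilon N|\mathbf R|}.\tag{9}$$

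*Contraction.* Let $\sigma^*$ be the true ranking. Let $a$ and $a'$ be the errors of $\sigma$ and of the minimizer $\sigma'$. The quantity $\langle\mathbf M,\mathbf R(\sigma,\sigma')-\mathbf R(\sigma,\sigma^*)\rangle$ is the sum of $|M_{xy}|$ over the pairs misordered by $\sigma'$, so it is at least $\Delta Na'$. With $\widehat{\mathbf M}$ in place of $\mathbf M$, it is at most zero. By (9),
$$a'\le\frac{\sqrt\epsilon}8\big(\sqrt{a+a'}+\sqrt a\big)\le\frac{\epsilon+a+a'}8.$$
Hence $a'\le(\epsilon+a)/7$. After $t_0$ batches the error is at most $\epsilon/6+7^{-t_0}\le\epsilon$. The number of samples used is $t_0m'=\tilde O(d/(\epsilon\Delta^2))$. ∎
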